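\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amssymb,amsthm,amsmath,dsfont}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\I}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
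\newcommand{\complex}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hX}{\widehat{\mathcal{X}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\frakp}{\mathfrak{p}}

\begin{document}
\emergencystretch 3em
\title{\bf Sharp de Finetti theorems for $\X$-arability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixed quantum state is $\X$-arable if it is a mixture of pure states from an algebraic variety $\X$. Derksen, Johnston and Lovitz showed that their $\X$-tensions hierarchy of semidefinite programs converges to the set of $\X$-arable states, with a rate in three cases where $\X$ is an orbit of a unitary group. We bound the error at level $k$ for every variety, and determine its order in $k$ for all of their examples. We prove:
\begin{itemize}
\item A de Finetti theorem for an arbitrary variety of degree $D$ in $\complex^N$, with error $O(\sqrt{DN\log N/k})$ and an absolute implied constant. The dependence on both $D$ and $k$ is optimal, already for irreducible plane curves.
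\item The exact rate $\Theta(1/k)$ for nonlinear smooth varieties, and also for the singular varieties describing biseparability, entanglement depth, matrix product states and tree tensor networks.
\item A de Finetti theorem for Schmidt number $r$ in local dimension $n$, with multiplicative error $1+r(n-r)/k$. The constant $r(n-r)$ is optimal.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\H$ be a complex Hilbert space of dimension $N\geq 2$, and let $I$ be a homogeneous ideal of polynomials on $\H$. The ideal cuts out a \textit{variety} of pure states
\[
\X=\{\psi\psi^* : \norm{\psi}=1 \text{ and } f(\psi)=0 \text{ for all } f\in I\},
\]
which we assume to be nonempty. Following Derksen, Johnston and Lovitz~\cite{DJL24}, we call the elements of $\conv(\X)$ \textit{$\X$-arable} states.

\begin{example}\label{ex:varieties}
The running examples of~\cite{DJL24} fall into three families:
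\begin{enumerate}
\item product states of distinguishable particles, of bosons, and of fermions;
\item biseparable, $\ell$-separable, and $t$-producible states;
\item states of bounded Schmidt rank, matrix product states, and tree tensor network states.
\end{enumerate}
The varieties in the first family are smooth. Those in the other two are in general singular.
\end{example}

A state $\rho$ is \textit{$(k,\X)$-tendable} if $\rho=\tr_{k-1}(\sigma)$ for some state $\sigma$ supported on $I_k^\perp$, the space of symmetric tensors in $\H^{\otimes k}$ annihilated by the degree-$k$ part of $I$. If $I$ is the full ideal $I(\X)$ of the variety, this space is $\spn\{\psi^{\otimes k}:\psi\psi^*\in\X\}$. The main theorem of~\cite{DJL24} (Theorems 1.3 and 3.2 there) extends the symmetric extensions criterion of~\cite{DPS04}: the states that are $(k,\X)$-tendable for every $k$ are exactly the $\X$-arable ones. Equivalently, the error
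\[
\eps_k(I):=\max_{\rho\ (k,\X)\text{-tendable}}\ \ \min_{\tau\in\conv(\X)}\norm{\rho-\tau}_1
\]
decreases to zero. We write $\eps_k(\X)$ for $\eps_k(I(\X))$.

The proof in~\cite{DJL24} is by compactness. A rate is given there only for the first family in Example~\ref{ex:varieties}, where $I_k^\perp$ is an irreducible representation and the de Finetti theorem of K\"onig and Mitchison~\cite{KM09} applies. This leaves the following question.

\begin{question}
How fast does the $\X$-tensions hierarchy converge, and which features of $\X$ govern the rate?
\end{question}

Our answers are collected in Table~\ref{table:rates}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}
\hline
$\X$ & error at level $k$\\
\hline\hline
any variety of degree $D$ & $\leq C\sqrt{DN\log N/k}$\\ \hline
any hypersurface of degree $D$ & $\leq C\sqrt{(D+N)/k}$\\ \hline
the curve $(x_0x_2)^{D/2}=x_1^D+x_2^D$, for even $D\geq4$ & $\geq c\min\{1,\sqrt{D/k}\}$\\ \hline
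any smooth variety & $\Theta_\X(1/k)$\\ \hline
any variety in Example~\ref{ex:varieties} & $\Theta_\X(1/k)$\\ \hline
Schmidt rank at most $r$, smaller local dimension $n$ & $\leq 2r(n-r)/(k+r(n-r))$\\ \hline
\end{tabular}
\caption{Bounds on $\eps_k(\X)$. The constants $C,c>0$ are absolute. In the two rows with $\Theta_\X$, the lower bound assumes that $\X$ is not a finite union of linear subspaces.}\label{table:rates}
\end{table}

\subsection{A de Finetti theorem for every variety}

By the \textit{degree} of a variety we mean the sum of the degrees of its irreducible components. Our main result needs no information about $\X$ beyond its degree and the ambient dimension (see Section~\ref{sec:general}).

\begin{theorem}[De Finetti theorem for $\X$-arability]\label{thm:intro_main}
There are absolute constants $C,c>0$ for which the following hold.
\begin{enumerate}
\item If $\X$ has degree $D$, then $\eps_k(\X)\leq C\sqrt{DN\log N/k}$ for all $k$.
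\item For every even $D\geq 4$ there is an irreducible curve $\X$ of degree $D$, with $N=3$, such that $\eps_k(\X)\geq c\min\{1,\sqrt{D/k}\}$ for all $k$.
\end{enumerate}
\end{theorem}

In any fixed dimension $N\geq3$, the worst-case level needed to reach a small error $\eps$ is therefore $\Theta(D/\eps^2)$ for $D\geq 4$. The upper bound extends to marginals on several copies, and to every ideal cutting out $\X$, radical or not, for a suitable notion of degree (Theorem~\ref{thm:main}). We do not determine the optimal dependence on $N$.

For comparison, one can insert a finite de Finetti theorem for bosons, such as~\cite{CKMR07} or its optimal form~\cite{JWX26}, into the argument of~\cite{DJL24}. This produces a mixture of vectors that nearly satisfy the equations of $\X$. Converting this into a distance from $\X$ by a \L ojasiewicz inequality gives an exponent and a constant that both depend on the equations. The spaces $I_k^\perp$ also appear in the recent proofs of the Arveson--Douglas conjecture~\cite{BD26,DFT26}. These bound commutators of shift operators by $C_I/k$, with a constant depending on the ideal. We do not use those results.

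Our main ingredient is a geometric statement (Proposition~\ref{prop:hypersurface}). Given a point $z$, a variety of degree $D$ is contained in a hypersurface of degree $O(DN\log N)$ whose distance from $z$ is smaller by a factor of at most $16$.

\subsection{Varieties with rate $1/k$}

The curves in Theorem~\ref{thm:intro_main} show that a singularity can slow the hierarchy down. This does not happen for the singularities in Example~\ref{ex:varieties} (see Section~\ref{sec:fast}).

\begin{theorem}\label{thm:intro_fast}
Let $\X$ be smooth, or let it be any of the varieties in Example~\ref{ex:varieties}. Then $\eps_k(\X)=O_\X(1/k)$. Conversely, $\eps_k(\X)=\Omega_\X(1/k)$ for every variety that is not a finite union of linear subspaces.
\end{theorem}

We do not track the constants in this theorem. For the variety $\X_r$ of states of Schmidt rank at most $r$, a separate argument gives the best constant in a stronger, multiplicative statement (see Section~\ref{sec:schmidt}).

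\begin{theorem}[De Finetti theorem for Schmidt number]\label{thm:schmidt}
Let $\H=\A\otimes\B$ and $1\leq r<n=\dim\A\leq\dim\B$. For every $(k,\X_r)$-tendable state $\rho$ there is a state $\tau$ of Schmidt number at most $r$ with
\[
\rho\leq\Big(1+\frac{r(n-r)}{k}\Big)\tau,\qquad\text{and hence}\qquad \norm{\rho-\tau}_1\leq\frac{2r(n-r)}{k+r(n-r)}.
\]
If $r(n-r)$ is replaced by a smaller constant, the operator inequality fails for all large $k$.
\end{theorem}

For $r=1$, bounds of order $n/k$ are well known~\cite{CKMR07,NOP09}, and Jeronimo, Wu and Xu~\cite{JWX26} have the better trace-norm bound $\sqrt{n-1}/k$. Our contribution is the case $r\geq2$. Other hierarchies for Schmidt number adjoin two $r$-dimensional systems, and inherit their convergence from the separable case~\cite{WDTAN20,CCF25}.

\subsection{Hermitian optimization over $\X$}

Theorem~\ref{thm:main} immediately gives a rate for the hierarchies of eigencomputations in~\cite{DJL24}.

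\begin{cor}\label{cor:opt}
Let $\X$ have degree $D$, let $H$ be a Hermitian operator on $\H^{\otimes t}$ of operator norm at most $1$, and let $\gamma=\min_{\psi\psi^*\in\X}\ip{\psi^{\otimes t}}{H\psi^{\otimes t}}$. For $k\geq t$, let $\nu_k$ be the least eigenvalue of the compression of $H\otimes\I^{\otimes k-t}$ to $I(\X)_k^\perp$. Then
\[
0\leq\gamma-\nu_k\leq C\sqrt{tDN\log N/k}.
\]
\end{cor}

In particular, if $\gamma>0$ and $k\geq C^2tDN\log N/\gamma^2$, then the compression is positive semidefinite. The function $\ip{\psi^{\otimes t}}{H\psi^{\otimes t}}$ then agrees on $\X$ with a sum of squared moduli of forms of degree $k$. Positivity theorems of this kind go back to Catlin and D'Angelo~\cite{CD99}, and Tan and To~\cite{TT21} gave an effective version on complex manifolds. Corollary~\ref{cor:opt} allows arbitrary singularities and is uniform over all varieties of a given degree.

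\section{Background and notation}

Inner products are antilinear in the first argument, and $\psi^*=\ip{\psi}{\cdot}$. We write $B(z,R)$ for an open Euclidean ball, $\norm{\cdot}_1$ for the trace norm, and $\log$ for the natural logarithm. Distances between operators are measured in trace norm. The symbol $\tr_j$ denotes the partial trace over $j$ copies of $\H$. Let $\hX\subseteq\H$ be the zero set of $I$, and let $\cone(\X)$ be the set of nonnegative multiples of $\X$-arable states.

\subsection{Symmetric tensors}

Let $S^j(\H)\subseteq\H^{\otimes j}$ be the symmetric subspace, $\Pi_j$ the projection onto it, and $N_j=\binom{N+j-1}{j}$ its dimension. With $dz$ the uniform probability measure on the unit sphere, Schur's lemma gives
\begin{equation}\label{eq:schur}
\Pi_j=N_j\int (zz^*)^{\otimes j}\,dz .
\end{equation}
We identify a form $q$ of degree $j$ with the symmetric tensor in $S^j(\H^*)$ satisfying $q(x)=(q,x^{\otimes j})$, where $(\cdot,\cdot)$ is the bilinear pairing. Its Hilbert norm satisfies $\norm q^2=N_j\int|q(z)|^2dz$ by~\eqref{eq:schur}. Since $N_j\leq 2^{N+j}$, we obtain
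\begin{equation}\label{eq:norms}
\norm{q}\leq 2^j\max_{\norm{z}=1}|q(z)|\qquad\text{for } j\geq N.
\end{equation}

\subsection{Degrees and Chow forms}

Define $D(I)$ to be the least value of $\sum_i\deg\frakp_i$ over all lists of homogeneous prime ideals $\frakp_1,\dots,\frakp_p\supseteq I$ with $\frakp_1\cdots\frakp_p\subseteq I$. Repetitions are allowed, and the ideal of the origin has degree one. Such a list exists because $I$ contains a power of its radical. Taking the minimal primes shows that $D(I(\X))$ is at most the degree of $\X$. If $I$ is generated in degree at most $d$, then Brownawell's Nullstellensatz gives $D(I)\leq\max\{d,3\}^N$ (see~\cite{Bro98} and the introduction of~\cite{EL99}).

An irreducible variety $\overline Y\subseteq\mathbb P^N$ of dimension $n$ and degree $D$ has a \textit{Chow form} $\mathrm{Ch}(\ell_0,\dots,\ell_n)$, whose arguments are linear forms on $\complex^{N+1}$. It is a form of degree $D$ in the coordinates of $\ell_0\wedge\dots\wedge\ell_n$, and it vanishes exactly when the $\ell_i$ have a common zero on $\overline Y$~\cite[Chapter 3]{GKZ94}. Fix all arguments but $\ell_i$. The resulting function is either identically zero, or has a finite union of hyperplanes as its zero set. In the latter case it equals
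\begin{equation}\label{eq:chow}
\ell_i\longmapsto\prod_{a=1}^D\ell_i(p_a)\qquad\text{for some vectors $p_a$ with } [p_a]\in\overline Y.
\end{equation}

\subsection{H\"ormander's estimate}

\begin{theorem}[{\cite[Theorem 4.4.2]{Hor90}}]\label{thm:hormander}
Let $\varphi\not\equiv-\infty$ be plurisubharmonic on $\complex^N$, and let $\omega$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\varphi}<\infty$. Then the equation $\bar\partial u=\omega$ has a solution with
\[
\int|u|^2e^{-\varphi}(1+\norm w^2)^{-2}\leq\int|\omega|^2e^{-\varphi},
\]
where the integrals are over $w\in\complex^N$ with respect to Lebesgue measure.
\end{theorem}

\section{A de Finetti theorem for $\X$-arability}\label{sec:general}

Let $I$ be any homogeneous ideal cutting out $\X$. In this section we prove the following form of the upper bound in Theorem~\ref{thm:intro_main}, and then show that it is sharp.

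\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $1\leq t\leq k$, and let $\sigma$ be a state on $\H^{\otimes k}$ with $\im(\sigma)\subseteq I_k^\perp$. Then there is a probability measure $\mu$ on $\X$ for which
\[
\Big\lVert\tr_{k-t}(\sigma)-\int_\X\tau^{\otimes t}\,d\mu(\tau)\Big\rVert_1\leq C\sqrt{\frac{t\,D(I)\,N\log N}{k}}.
\]
If $I$ is generated by a single form of degree $D$, the right-hand side can be replaced by $C\sqrt{t(D+N)/k}$.
\end{theorem}

\subsection{Pseudo-points}

We first decompose $\sigma$ into functionals that behave like averages over a small piece of $\hX$. These resemble the pseudo-expectations used in sum-of-squares optimization, except that no positivity is required. Below, $x$ is the variable in $\H$, and functionals are applied to tensor-valued polynomials entrywise.

\begin{definition}
A \textit{pseudo-point of order $d$ and radius $s$ at $z\in\H$} is a linear functional $L$ on the polynomials of degree at most $d$ such that:
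\begin{enumerate}
\item $L(1)=1$, and $L(f)=0$ for all $f\in I$ of degree at most $d$;
\item $\norm{L((x-z)^{\otimes j})}\leq s^j$ for $1\leq j\leq d$.
\end{enumerate}
It is \textit{centered} if $L(x)=z$.
\end{definition}

The second condition implies $|L(q(x-z))|\leq s^j\norm q$ for every form $q$ of degree $j\leq d$. The next lemma uses the measurement from the standard proof of the bosonic de Finetti theorem~\cite{CKMR07}. Contractions like the $u_j$ below are also used in~\cite{JWX26}, at an extremal rather than a random point $z$.

\begin{lemma}\label{lem:measure}
Let $\sigma$ be a state with $\im(\sigma)\subseteq I_k^\perp$, and suppose $k\geq N+d$. There are a random unit vector $z$, a random functional $L$ on polynomials of degree at most $k$, and a random number $s\geq0$ such that:
\begin{enumerate}
\item $L$ restricts to a pseudo-point of order $d$ and radius $s$ at $z$, and $\E s^2\leq4(N+d)/k$.
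\item For $t\leq k$, the vector $u_t=L(x^{\otimes t})$ satisfies $\ip{z^{\otimes t}}{u_t}=1$ and $\E\,u_t^{}u_t^*=\frac{N_k}{N_{k-t}}\tr_{k-t}(\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By first sampling an eigenvector of $\sigma$, we may assume $\sigma=vv^*$. Draw $z$ with density $N_k|\ip{z^{\otimes k}}{v}|^2$. For $0\leq j\leq k$ and forms $f$ of degree $j$, put
\[
u_j=\frac{(\I^{\otimes j}\otimes(z^*)^{\otimes k-j})v}{\ip{z^{\otimes k}}{v}},\qquad L(f)=(f,u_j).
\]
Statement 2 follows from~\eqref{eq:schur}. We have $L(1)=1$. If $f\in I_j$, then $f\cdot(z^*)^{k-j}\in I_k$, so $L(f)=0$.

Let $Q=\I-zz^*$. Contracting one factor of $u_j$ with $z^*$ gives $u_{j-1}$, so
\[
w_j:=L((x-z)^{\otimes j})=Q^{\otimes j}u_j.
\]
The operator $\binom kj\Pi_k(Q^{\otimes j}\otimes(zz^*)^{\otimes k-j})\Pi_k$ is the projection onto the symmetric tensors with exactly $j$ factors in $z^\perp$. It has rank $\binom{N+j-2}{j}$, so by Schur's lemma its uniform average over $z$ is $\binom{N+j-2}{j}\Pi_k/N_k$. With $\eta=(N+d)/k\leq1$, it follows that
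\[
\E\norm{w_j}^2=\binom{N+j-2}{j}\Big/\binom kj\leq\eta^j\qquad(1\leq j\leq d).
\]
Take $s=\max_{1\leq j\leq d}\norm{w_j}^{1/j}$. Since $y^{1/j}\leq1+y$ for $y\geq0$, we have
\[
\frac{s^2}{2\eta}\leq1+\sum_{j=1}^d\frac{\norm{w_j}^2}{(2\eta)^j}.
\]
The right-hand side has expectation at most $2$, which proves statement 1.
\end{proof}

The next lemma says that a pseudo-point of high order is close to every hypersurface of moderate degree defined by an element of $I$.

\begin{lemma}\label{lem:close}
Let $K\geq N$, and let $L$ be a pseudo-point of order $2K$ and radius $s$ at $z$. If $F\in I$ has degree at most $K$ and no zero in $B(z,R)$, then $R\leq32s$.
\end{lemma}

\begin{proof}
Assume $R>0$. Let $f(y)=F(z+Ry)/F(z)$, and let $g$ be the Taylor polynomial of $1/f$ of degree $K$ at the origin. Then $1-fg=\sum_{j=K+1}^{2K}q_j$ for forms $q_j$ of degree $j$.

Fix a unit vector $y$. As $f$ has no zero in the unit ball, $f(\zeta y)=\prod_{a=1}^K(1-\alpha_a\zeta)$ with $|\alpha_a|\leq1$. The moduli of the coefficients of $f(\zeta y)$ therefore sum to at most $2^K$. Those of $g(\zeta y)$ sum to at most $\sum_{i=0}^K\binom{K+i-1}{i}=\binom{2K}{K}\leq4^K$. Hence $|q_j(y)|\leq8^K$, and $\norm{q_j}\leq16^j$ by~\eqref{eq:norms}.

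The polynomial $(fg)((x-z)/R)$ lies in $I$ and has degree at most $2K$, so $L$ annihilates it. Thus
\[
1=\Big|\sum_{j=K+1}^{2K}R^{-j}L(q_j(x-z))\Big|\leq\sum_{j=K+1}^{2K}(16s/R)^j.
\]
This is impossible if $R>32s$.
\end{proof}

\subsection{Enclosing a variety in a distant hypersurface}

To apply Lemma~\ref{lem:close}, we need an element of $I$ whose zeros are not much closer to $z$ than $\hX$ is.

\begin{prop}\label{prop:hypersurface}
Let $Y\subseteq\complex^N$ be an irreducible affine variety of degree $D$, where $N\geq2$, and let $z\notin Y$. Then some polynomial of degree at most $18DN\log N$ vanishes on $Y$ and has no zero in $B(z,\dist(z,Y)/16)$.
\end{prop}

The proof combines two classical ideas. Logarithmic averages of Chow forms are used to measure the distance to a variety in transcendence theory~\cite{Phi86}. Producing a hypersurface from a singular weight in Theorem~\ref{thm:hormander} is the method of Bombieri~\cite{Bom70}. We begin with the weight.

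\begin{lemma}\label{lem:potential}
Let $Y$ be as above, with $\dist(0,Y)=1$. There is a plurisubharmonic function $U$ on $\complex^N$ such that:
\begin{enumerate}
\item $U(w)\leq D\log\norm w+O(1)$ as $w\to\infty$;
\item $U(w)\leq\log\norm{w-y}+O(1)$ as $w\to y$, for every $y\in Y$;
\item $|U(w)|\leq D(1+\log N)$ whenever $\norm w\leq1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=\dim Y\leq N-1$, and let $\overline Y\subseteq\mathbb P^N$ be the closure of $Y$, in homogeneous coordinates $[x_0:x]$. Let $g_0,\dots,g_n$ be independent, uniformly random linear forms of norm one on $\complex^N$. Define
\[
\ell_i^w(x_0,x)=g_i(x-x_0w),\qquad F_g(w)=\mathrm{Ch}(\ell_0^w,\dots,\ell_n^w),\qquad U(w)=\E\log|F_g(w)|.
\]
Since $\ell_i^w=g_i-g_i(w)x_0$, the wedge product of the $\ell_i^w$ is an affine function of $w$. So $F_g$ is a polynomial of degree at most $D$, with coefficients bounded uniformly in $g$. It vanishes at each $w\in Y$, because $[1:w]$ is then a common zero of the $\ell_i^w$ on $\overline Y$. It follows that $U$ is plurisubharmonic and satisfies 1 and 2.

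We have $x\neq0$ everywhere on $\overline Y$, so generic forms $g_0,\dots,g_n$ have no common zero there. Thus $g\mapsto F_g(0)$ is a nonzero multihomogeneous polynomial, and $U(0)$ is finite. Rescale the Chow form so that $U(0)=0$.

To prove 3, let $w'\notin Y$ and $\delta=\dist(w',Y)$. On $\overline Y$ we have $\delta|x_0|\leq\norm{x-x_0w'}$, and hence
\[
\norm{x-x_0w}\leq\big(1+\norm{w-w'}/\delta\big)\norm{x-x_0w'}.
\]
Replace the arguments $\ell_i^{w'}$ of the Chow form by $\ell_i^w$, one at a time. At step $i$, condition on the other forms. If the Chow form is not identically zero in the remaining argument, apply~\eqref{eq:chow} together with the identity $\E\log|g_i(y)|=\log\norm y+\mathrm{const}$. This shows that each step raises the expected logarithm by at most $D\log(1+\norm{w-w'}/\delta)$. There are at most $N$ steps, so
\[
U(w)\leq U(w')+D\qquad\text{for }\norm{w-w'}\leq\delta/N.
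\]
Now fix a unit vector $e$. The function $\zeta\mapsto U(w'+\zeta e)-D\log(N|\zeta|/\delta)$ is subharmonic for $|\zeta|>\delta/N$, and is bounded above there by property 1. The maximum principle gives
\[
U(w)\leq U(w')+D+D\log\max\{1,N\norm{w-w'}/\delta\}\qquad\text{for all }w.
\]
For a point $p$ with $\norm p\leq1/2$, apply this with $(w,w')=(p,0)$ and with $(w,w')=(0,p)$. In both cases $\norm{w-w'}\leq\delta$, and 3 follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hypersurface}]
After a translation and a dilation, $z=0$ and $\dist(0,Y)=1$. Take $U$ from Lemma~\ref{lem:potential}, and set
\[
A=D(1+\log N),\qquad j=\lceil3NA\rceil+3N+3,\qquad\varphi(w)=2NU(w)+2j\log(4\norm w).
\]
Let $\chi$ be a smooth function supported in $B(0,1/2)$, equal to $1$ on $B(0,1/4)$, with $|\bar\partial\chi|\leq4$. On the support of $\bar\partial\chi$ we have $\varphi\geq-2NA$. By Theorem~\ref{thm:hormander}, there is a function $u$ for which $F=\chi-u$ is entire and
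\begin{equation}\label{eq:L2}
\int|u|^2e^{-\varphi}(1+\norm w^2)^{-2}\leq16e^{2NA}\vol B(0,1/2).
\end{equation}

Outside $B(0,1/2)$ we have $F=-u$. Near a point $y\in Y$, the weight $e^{-\varphi}$ is at least a positive multiple of $\norm{w-y}^{-2N}$, which is not integrable. So $F(y)=0$. At infinity, $\varphi\leq2(ND+j)\log\norm w+O(1)$. By~\eqref{eq:L2}, the mean value inequality and Liouville's theorem, $F$ is a polynomial of degree at most
\[
ND+j+2\leq ND(10+3\log N)\leq18DN\log N.
\]

Finally, on $B(0,1/8)$ the function $u$ is holomorphic and $e^{\varphi}(1+\norm w^2)^2\leq2e^{2NA}4^{-j}$. For $w\in B(0,1/16)$, the mean value inequality and~\eqref{eq:L2} give
\[
|u(w)|^2\leq\frac1{\vol B(0,1/16)}\int_{B(0,1/8)}|u|^2\leq32\cdot8^{2N}e^{4NA}4^{-j}\leq\frac12.
\]
Hence $F=1-u$ has no zero in $B(0,1/16)$.
\end{proof}

We now have all the ingredients for the upper bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
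Let $K=\lfloor18D(I)N\log N\rfloor\geq N$, and let $\frakp_1,\dots,\frakp_p$ attain $D(I)$. The zero set of each $\frakp_i$ is an irreducible affine variety of degree $\deg\frakp_i$ inside $\hX$. Given $z\notin\hX$, apply Proposition~\ref{prop:hypersurface} to each of these varieties and multiply the resulting polynomials. The product lies in $\frakp_1\cdots\frakp_p\subseteq I$, has degree at most $K$, and has no zero in $B(z,\dist(z,\hX)/16)$. If $I$ is generated by one form of degree $D$, the generator itself has these properties with $K=\max\{D,N\}$.

In either case it suffices to prove a bound $O(\sqrt{tK/k})$. Two states are at distance at most $2$, so we may assume $k\geq3tK$. Apply Lemma~\ref{lem:measure} with $d=2K$. By Lemma~\ref{lem:close}, the distance $\delta=\dist(z,\hX)$ is at most $512s$. Therefore
\[
\E\delta\leq512\sqrt{12K/k}.
\]
Let $\mathcal C=\conv\{\tau^{\otimes t}:\tau\in\X\}$. Some unit vector $\psi\in\hX$ has $|\ip\psi z|^2=1-\delta^2$. So $(zz^*)^{\otimes t}$ is within $2\sqrt{1-(1-\delta^2)^t}\leq2\sqrt t\,\delta$ of $\mathcal C$. The distance to a convex set is a convex function, and so
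\[
\dist\big(\E(zz^*)^{\otimes t},\mathcal C\big)\leq1024\sqrt{12tK/k}.
\]

It remains to compare $\E(zz^*)^{\otimes t}$ with the marginal of $\sigma$. Let $\theta=N_k/N_{k-t}-1$. From $N_{k-t}/N_k\geq(1-t/k)^N\geq1-tN/k$ we get $\theta\leq2tN/k\leq1$. Statement 2 of Lemma~\ref{lem:measure} gives $\E\norm{u_t-z^{\otimes t}}^2=\theta$ and $\norm{\tr_{k-t}(\sigma)-\E u_t^{}u_t^*}_1=\theta$. Thus
\[
\norm{\tr_{k-t}(\sigma)-\E(zz^*)^{\otimes t}}_1\leq\theta+(2\sqrt\theta+\theta)\leq4\sqrt{2tN/k}.
\]
Adding the last two displayed bounds proves the theorem.
\end{proof}

\subsection{Sharpness in the degree and the level}

\begin{proof}[Proof of Theorem~\ref{thm:intro_main}]
Statement 1 is Theorem~\ref{thm:main} with $t=1$ and $I=I(\X)$. For statement 2, write $D=2m$, and let $\X$ be cut out in $\complex^3$ by
\[
f=x_2^m(x_0^m-x_2^m)-x_1^{2m}.
\]
As a polynomial in $x_1$, this satisfies Eisenstein's criterion at the prime $x_0-x_2$. So $f$ is irreducible and $I(\X)=\langle f\rangle$. On $\hX$ we have $|x_0x_2|^m\leq|x_1|^{2m}+|x_2|^{2m}$, and hence $|x_0x_2|\leq|x_1|^2+|x_2|^2$. Consequently the operator
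\[
H=\tfrac12(e_0^{}e_2^*+e_2^{}e_0^*)-e_1^{}e_1^*-e_2^{}e_2^*
\]
satisfies $\tr(H\tau)\leq0$ for all $\X$-arable $\tau$. Its norm is at most $2$.

Since $\eps_k$ is non-increasing in $k$, we may assume $k\geq16$. Let $v_j$ be the normalized symmetrization of $e_0^{\otimes k-j}\otimes e_2^{\otimes j}$. Because $f$ belongs to the monomial ideal $\langle x_1,x_2^m\rangle$, we have $v_j\in I(\X)_k^\perp$ whenever $j<m$. Put $p=\min\{m,\lfloor k/8\rfloor\}\geq2$, and let $\rho$ be the one-copy marginal of the unit vector $p^{-1/2}(v_0+\dots+v_{p-1})$. Then
\[
\tr(H\rho)=\frac1{pk}\sum_{j=1}^{p-1}\Big(\sqrt{j(k-j+1)}-j\Big)\geq\frac1{2p\sqrt k}\sum_{j=1}^{p-1}\sqrt j\geq\frac19\sqrt{\frac pk}.
\]
So $\eps_k(\X)\geq\frac1{18}\sqrt{p/k}$. Since $p\geq\min\{D/2,k/16\}$, statement 2 follows.
\end{proof}

\section{Varieties with rate $1/k$}\label{sec:fast}

In this section we prove Theorem~\ref{thm:intro_fast}. Implied constants may now depend on $I$.

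The proof of Theorem~\ref{thm:main} moved each pseudo-point to a nearest point of $\hX$, at a cost of order $s$. Here we move it to a \textit{random} point of $\hX$, chosen so that the first-order error averages out. This quadratic gain from randomization is familiar from the truncation of quantum states; see Harrow, Lowe and Witteveen~\cite{HLW25}.

\begin{definition}
The ideal $I$ is \textit{roundable} if there are $d\geq1$ and $0<s_0\leq1$ with the following property. Whenever $1\leq\norm\psi\leq2$ and there is a centered pseudo-point of order $d$ and radius $s\leq s_0$ at $\psi$, there is a random vector $\phi\in\hX$ with
\begin{equation}\label{eq:round}
\norm{\E\phi-\psi}+\E\norm{\phi-\psi}^2=O(s^2).
\end{equation}
\end{definition}

\begin{prop}\label{prop:roundable}
If $I$ is roundable, then $\eps_k(I)=O(1/k)$.
\end{prop}

\begin{proof}
Let $\rho=\tr_{k-1}(\sigma)$ be $(k,\X)$-tendable, with $k\geq N+d$. Take $z,L,s$ from Lemma~\ref{lem:measure}, and let $\psi=L(x)$. The vector $\psi-z$ is orthogonal to $z$ and has norm at most $s$, so $1\leq\norm\psi^2\leq1+s^2$. Expanding $((x-z)+(z-\psi))^{\otimes j}$ shows that $L$ is a centered pseudo-point of radius $2s$ at $\psi$.

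If $2s\leq s_0$, then~\eqref{eq:round} gives
\[
\norm{\E\phi\phi^*-\psi\psi^*}_1\leq2\norm\psi\,\norm{\E\phi-\psi}+\E\norm{\phi-\psi}^2=O(s^2).
\]
If $2s>s_0$, then already $\norm{\psi\psi^*}_1=O(s^2)$. In both cases $\psi\psi^*$ is within $O(s^2)$ of $\cone(\X)$. Since $\rho=\frac{N_{k-1}}{N_k}\E\psi\psi^*$, convexity shows that $\rho$ is within $O(\E s^2)=O(1/k)$ of $\cone(\X)$. The distance from a state to $\conv(\X)$ is at most twice its distance to $\cone(\X)$, as one sees by normalizing the trace.
\end{proof}

We will use the following observation twice. Let $(a_j)_{j\in J}$ be at least two positive numbers, and let $\Delta$ be the product of the two smallest. If $s^2\leq\Delta$, then all but the smallest are at least $s$, and therefore
\begin{equation}\label{eq:two}
\prod_{j\in S}\frac s{a_j}\leq\frac{s^2}\Delta\qquad\text{for all }S\subseteq J\text{ with }|S|\geq2.
\end{equation}

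\subsection{Tree tensor network states}

Let $\H$ be a tensor product of spaces indexed by the vertices of a tree. Each edge $e$ determines a bipartition of the factors, and carries a bond dimension $r_e\geq1$. Let $\X$ be the variety of pure states having Schmidt rank at most $r_e$ across every edge $e$. A path gives matrix product states, and a single edge gives $\X_r$.

\begin{theorem}\label{thm:tree}
Suppose that $I$ cuts out this variety and contains the minors of size $r_e+1$ across every edge $e$. Then $I$ is roundable.
\end{theorem}

This covers both $I(\X)$ and the ideal generated by the minors, which is the one used in~\cite{DJL24}.

\begin{proof}
Let $\lambda^e_1(\psi)\geq\lambda^e_2(\psi)\geq\cdots$ be the singular values of $\psi$ across $e$, padded with zeros, and put
\[
\Delta(\psi)=\max_e\ \lambda^e_{r_e}(\psi)\,\lambda^e_{r_e+1}(\psi).
\]
Let $L$ be a centered pseudo-point of order $1+\max_er_e$ and radius $s$ at $\psi$.

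We first show that $\Delta(\psi)=O(s^2)$. Fix an edge, write $r=r_e$ and $\lambda_i=\lambda_i^e(\psi)$, and suppose $\lambda_r\lambda_{r+1}>s^2$. Let $M(x)$ be the leading $(r+1)\times(r+1)$ block of $x-\psi$ in Schmidt bases for $\psi$. The corresponding minor of $x$ is
\[
\sum_{S\subseteq\{1,\dots,r+1\}}\det M(x)_{S,S}\prod_{i\notin S}\lambda_i .
\]
It lies in $I$, because the span of the minors does not depend on the bases. Apply $L$. The terms with $|S|=1$ vanish because $L$ is centered, and $L(\det M_{S,S})=O(s^{|S|})$. Dividing by $\lambda_1\cdots\lambda_{r+1}$ and using~\eqref{eq:two}, we find $1=O(s^2/(\lambda_r\lambda_{r+1}))$, as required.

Next we construct $\phi$. Suppose that $\psi$ has Schmidt rank greater than $r_e$ across some edge $e$. Let $a\geq b$ be its two smallest nonzero singular values there, so that $ab\leq\Delta:=\Delta(\psi)$. Keeping the Schmidt vectors fixed, form $\psi'$ by replacing $(a,b)$ with
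\[
(a+b,0)\ \text{ with probability }\frac a{a+b},\qquad(0,a+b)\ \text{ with probability }\frac b{a+b}.
\]
Then $\E\psi'=\psi$ and $\E\norm{\psi'-\psi}^2=2ab\leq2\Delta$.

Let $\pi$ be the probability of the outcome that occurred. We can obtain $\psi'$ from $\psi$ by applying an operator of norm $1/\pi$ on either side of $e$. For any edge $e'$ of a tree, one side of $e$ is contained in one side of $e'$. Hence
\begin{equation}\label{eq:sv}
\lambda_i^{e'}(\psi')\leq\lambda_i^{e'}(\psi)/\pi\qquad\text{for all $e'$ and $i$}.
\end{equation}
In particular, no Schmidt rank increases, while the rank across $e$ drops.

For the first outcome we have $\pi\geq1/2$, so~\eqref{eq:sv} gives $\pi\Delta(\psi')\leq2\Delta$. For the second outcome we have $\norm{\psi'-\psi}=\sqrt2a$ and $\pi a\leq b$. Let $\mu\geq\nu$ be the singular values of $\psi$ of index $r_{e'}$ and $r_{e'}+1$ across an edge $e'$, and let $\mu',\nu'$ be those of $\psi'$. Then $\mu'\leq\mu+\sqrt2a$ and $\nu'\leq\min\{\nu/\pi,\,\nu+\sqrt2a\}$. Since $b,\nu\leq\sqrt\Delta$,
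\[
\pi\mu'\nu'\leq\mu\nu+\sqrt2\,b\,(\nu+\sqrt2a)\leq5\Delta.
\]
Altogether, $\E\Delta(\psi')\leq7\Delta(\psi)$.

Repeat this step until the vector lies in $\hX$, and call the result $\phi$. The number of steps is at most $T=N\cdot\#\{\text{edges}\}$. The successive vectors form a martingale, so $\E\phi=\psi$ and
\[
\E\norm{\phi-\psi}^2\leq2\sum_{i=0}^{T-1}7^i\Delta(\psi)=O(s^2).\qedhere
\]
\end{proof}

\subsection{Local subspace arrangements}

We say that $\X$ is \textit{locally an arrangement} if every nonzero $\psi_0\in\hX$ has a holomorphic chart $\kappa$ of $\H$, with $\kappa(\psi_0)=0$, in which $\hX$ coincides near $\psi_0$ with a finite union of linear subspaces $V_1\cup\dots\cup V_p$. Smooth varieties are the case $p=1$.

\begin{example}[Biseparability and entanglement depth]\label{ex:partitions}
Let $\H=\H_1\otimes\dots\otimes\H_m$, and fix a nonempty collection of partitions of $\{1,\dots,m\}$. Let $\X$ consist of the pure states that factor across at least one of them. This includes the whole second family of Example~\ref{ex:varieties}. We claim that $\X$ is locally an arrangement.

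Given $\psi_0\neq0$, choose a basis $e_{i,0},e_{i,1},\dots$ of each $\H_i$ so that $e_{1,0}\otimes\dots\otimes e_{m,0}$ has a nonzero coefficient in $\psi_0$. Make $\H_i$ a commutative algebra with identity $e_{i,0}$, in which all products of the other basis vectors are zero. Then $\H$ is a commutative local algebra, and $\psi_0$ is invertible in it. The tensor product $\H_S$ of the factors in a subset $S$ is a local subalgebra. In each of these algebras, the exponential is a locally biholomorphic homomorphism onto the invertible elements, with kernel $2\pi i\mathbb Z$. So an invertible vector $x$ factors across a partition $\mathcal P$ if and only if $\log x$ lies in the linear space $\sum_{S\in\mathcal P}\H_S$. Take $\kappa(x)=\log x-\log\psi_0$, and discard those spaces that do not contain $\log\psi_0$.
\end{example}

\begin{theorem}\label{thm:arrangement}
If $\X$ is locally an arrangement, then $I(\X)$ is roundable.
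\end{theorem}

\begin{proof}
Let $f_\alpha$ be finitely many generators of $I(\X)$. A pseudo-point of large order and radius $s\leq1$ at $\psi$, with $\norm\psi\leq2$, forces $f_\alpha(\psi)=O(s)$. By compactness, it is therefore enough to prove~\eqref{eq:round} for $\psi$ in a small neighborhood of a fixed nonzero $\psi_0\in\hX$. Let $\kappa$ and $V_1,\dots,V_p$ be as in the definition. Let $L$ be a centered pseudo-point at $\psi$ of order $p+\max_\alpha\deg f_\alpha$ and radius $s\leq1$.

Write $T$ for the operation of taking the Taylor polynomial of degree $p$ at $\psi$. A holomorphic germ $F$ at $\psi_0$ that vanishes on $\hX$ can be written as $\sum f_\alpha g_\alpha$ with holomorphic germs $g_\alpha$~\cite[no.~6]{Ser56}. The polynomial $TF-\sum f_\alpha Tg_\alpha$ has bounded coefficients and vanishes to order $p+1$ at $\psi$. Hence
\begin{equation}\label{eq:taylor}
L(TF)=O(s^{p+1}).
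\end{equation}
By linearity, this is uniform as $F$ ranges over a bounded subset of a fixed finite-dimensional space of such germs. We will only use polynomials of degree at most $p$ in $\kappa$.

Let $y=\kappa(\psi)$, where we may assume $\norm y\leq1$. Order the subspaces so that the distances $\delta_i=\dist(y,V_i)$ are non-decreasing, and set $\delta_{p+1}=1$. Let $W_i=V_1+\dots+V_i$ and $\gamma_i=\dist(y,W_i)$, so that $\delta_1=\gamma_1\geq\gamma_2\geq\cdots$. We claim that
\begin{equation}\label{eq:gamma}
\gamma_i\delta_{i+1}=O(s^2)\qquad(1\leq i\leq p).
\end{equation}
Suppose $\gamma_i\delta_{i+1}>s^2$. Choose a unit linear form $\ell_i$ vanishing on $W_i$ with $\ell_i(y)=\gamma_i$. For $i<j\leq p$, choose a unit linear form $\ell_j$ vanishing on $V_j$ with $\ell_j(y)=\delta_j$. Write $\ell_j\circ\kappa=a_j+h_j$, where $a_j=\ell_j(y)$ and $h_j(\psi)=0$. The function $F=\prod_{j=i}^p(a_j+h_j)$ vanishes on $\hX$. For nonempty $S$ we have $L(T\prod_{j\in S}h_j)=O(s^{\max\{|S|,2\}})$, because $L$ is centered. Expanding $F$ in~\eqref{eq:taylor} and dividing by $a_i\cdots a_p$ gives
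\[
1=O\Big(\sum_{j=i}^p\frac{s^2}{a_j}+\sum_{|S|\geq2}\ \prod_{j\in S}\frac s{a_j}\Big).
\]
Here the error term of~\eqref{eq:taylor} has been absorbed into the term for $S=\{i,\dots,p\}$. Every term on the right is at most $s^2/(\gamma_i\delta_{i+1})$. For the first sum this holds because $\delta_{i+1}\leq1$, and for the second it is~\eqref{eq:two}. This proves~\eqref{eq:gamma}.

Now we round inside the chart. Let $y_i$ be the orthogonal projection of $y$ onto $W_i$. For $i\geq2$, the vector $y_i-y_{i-1}\in W_i$ has norm at most $\gamma_{i-1}$. It is therefore a sum of vectors from $V_1,\dots,V_i$ of norm $O(\gamma_{i-1})$. Collecting terms, we obtain
\[
y_p=\xi+\sum_{i=2}^p\eta_i,\qquad\xi\in V_1,\quad\norm{\xi-y}=O(\delta_1),\qquad\eta_i\in V_i,\quad\norm{\eta_i}=O(\gamma_{i-1}).
\]
Let $\xi_i$ be the projection of $\xi$ onto $V_1\cap V_i$. On $V_1$, the distances to $V_1\cap V_i$ and to $V_i$ are seminorms with the same kernel, so $\norm{\xi-\xi_i}=O(\delta_i)$. For each $i\geq2$ with $\gamma_{i-1}>0$, let $\pi_i=\gamma_{i-1}/(2p\delta_i)\leq1/(2p)$. Let the random vector $Z$ take each of the two values
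\[
\xi_i+\eta_i/\pi_i\in V_i\qquad\text{and}\qquad2\xi-\xi_i\in V_1
\]
with probability $\pi_i$, and let it equal $\xi$ with the remaining probability.

We have $\E Z=y_p$, and the two values attached to $i$ are within $O(\delta_i)$ of $y$. By~\eqref{eq:gamma} and the inequality $\delta_1^2\leq\gamma_1\delta_2$,
\[
\norm{\E Z-y}=\gamma_p=O(s^2),\qquad\E\norm{Z-y}^2=O\Big(\delta_1^2+\sum_{i=2}^p\gamma_{i-1}\delta_i\Big)=O(s^2).
\]
Since $\delta_i\leq\norm y$ for $i\leq p$, we also have $\norm Z=O(\norm y)$. So $Z$ stays in a small ball inside the chart when $\psi$ is close to $\psi_0$. Then $\phi=\kappa^{-1}(Z)$ lies in $\hX$, and expanding $\kappa^{-1}$ to first order at $y$ gives~\eqref{eq:round}.
\end{proof}

\subsection{A matching lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:intro_fast}]
The upper bound follows from Proposition~\ref{prop:roundable}, Theorems~\ref{thm:tree} and~\ref{thm:arrangement}, and Example~\ref{ex:partitions}.

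For the lower bound, suppose that $\hX$ has a nonlinear component. Its second fundamental form does not vanish identically. So there are a unit vector $\psi$ at which $\hX$ is smooth, a holomorphic curve $\gamma(\zeta)=\psi+\zeta a+\zeta^2b+\cdots$ in $\hX$, and a vector $\nu$ orthogonal to the tangent space at $\psi$, such that $\ip\nu b=1$. Both $\psi$ and $a$ are tangent vectors. Dividing $\gamma$ by $\ip\psi\gamma$ changes $b$ only by a tangent vector, so we may assume that $a$ and $b$ are orthogonal to $\psi$.

There is a constant $M$ such that $|\ip\nu\phi|\leq M(1-|\ip\psi\phi|^2)$ for all unit vectors $\phi\in\hX$. This follows from smoothness when $\phi\phi^*$ is near $\psi\psi^*$, and from compactness otherwise. Hence
\[
H=\tfrac12(\psi\nu^*+\nu\psi^*)-M(\I-\psi\psi^*)
\]
has nonpositive expectation in every $\X$-arable state.

Let $w$ be the coefficient of $\zeta^2$ in $\gamma(\zeta)^{\otimes k}$. For $0<\theta\leq1$, the vector $v=\psi^{\otimes k}+\frac\theta kw$ lies in $I(\X)_k^\perp$. We have $\norm w^2=k\norm b^2+\binom k2\norm a^4$, so $\norm v=O(1)$. Moreover $(\nu^*\otimes\I)v=\frac\theta k\psi^{\otimes k-1}$, which gives
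\[
\ip v{(H\otimes\I)v}=\frac\theta k-\frac{M\theta^2}{k^2}\big(\norm b^2+(k-1)\norm a^4\big).
\]
For a small $\theta$ independent of $k$, this is at least $\theta/(2k)$. The one-copy marginal of $v/\norm v$ is therefore at distance $\Omega(1/k)$ from $\conv(\X)$.
\end{proof}

\section{A de Finetti theorem for Schmidt number}\label{sec:schmidt}

Let $\H=\A\otimes\B$ and $n=\dim\A$. In this section we prove Theorem~\ref{thm:schmidt} using Schur--Weyl duality (see e.g.~\cite{FH91}). The idea is to measure only an $r$-dimensional subspace of $\A$, and to keep the quantum state inside it.

For a partition $\lambda\vdash j$, let $\Pi_\lambda$ be the corresponding isotypic projection on $\A^{\otimes j}$. Let $f^\lambda$ be the dimension of the irreducible representation of the symmetric group, and let $d_\lambda(r)=\dim S^\lambda(\complex^r)$. Writing $c(b)$ for the content of a box $b$, the hook-content formula reads
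\begin{equation}\label{eq:hook}
d_\lambda(r)=\frac{f^\lambda}{j!}\prod_{b\in\lambda}(r+c(b)).
\end{equation}
Let $P$ be a Haar-random orthogonal projection of rank $r$ on $\A$. The operator $T_j=\E P^{\otimes j}$ commutes with the unitary and symmetric groups. Taking its trace on each isotypic component gives
\begin{equation}\label{eq:T}
T_j=\sum_{\substack{\lambda\vdash j\\\text{at most $r$ rows}}}\frac{d_\lambda(r)}{d_\lambda(n)}\,\Pi_\lambda .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:schmidt}]
By convexity we may assume $\rho=\tr_{k-1}(vv^*)$ for a unit vector $v\in I(\X_r)_k^\perp$, where the first copy is the one retained. Operators on copies of $\A$ act as the identity on the copies of $\B$, and inverses are taken on supports.

The vector $v$ is a linear combination of tensor powers of vectors of Schmidt rank at most $r$. Only partitions with at most $r$ rows occur in it, so $v\in\im(T_k)$ by~\eqref{eq:T}. The operator $S=\I\otimes T_{k-1}$ commutes with $T_k$ and satisfies $T_k\leq S$. Define
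\[
v_P=P^{\otimes k}S^{1/2}T_k^{-1}v,\qquad\widetilde\tau=\E\,\tr_{k-1}(v_P^{}v_P^*).
\]
For each $P$, the partial trace is supported on $\im(P)\otimes\B$. Hence $\widetilde\tau\in\cone(\X_r)$.

We first show that $\rho\leq\widetilde\tau$. Let $K_P=T_{k-1}^{-1/2}P^{\otimes k-1}$, acting on the last $k-1$ copies. Then $\E K_P^{}K_P^*\leq\I$ and
\[
\E(\I\otimes K_P)v_P=S^{-1/2}T_kS^{1/2}T_k^{-1}v=v.
\]
For any $\phi\in\H$, the Cauchy--Schwarz inequality now gives
\[
\ip\phi{\rho\phi}=\norm{\E K_P(\phi^*\otimes\I)v_P}^2\leq\E\norm{(\phi^*\otimes\I)v_P}^2=\ip\phi{\widetilde\tau\phi}.
\]

Next we bound $\tr\widetilde\tau=\ip v{ST_k^{-1}v}$. The marginal of $vv^*$ on $\A^{\otimes k}$ is permutation invariant. On the component $\lambda$, it is therefore maximally mixed on the representation of the symmetric group. By the branching rule, the last $k-1$ copies then have type $\mu$ with probability $f^\mu/f^\lambda$, where $\mu$ ranges over the partitions obtained from $\lambda$ by deleting one box. Let $c_\mu$ be the content of that box. By~\eqref{eq:hook} and~\eqref{eq:T}, the trace of $\widetilde\tau$ is an average, over $\lambda$ with at most $r$ rows, of
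\[
\sum_\mu\frac{f^\mu}{f^\lambda}\cdot\frac{n+c_\mu}{r+c_\mu}
=1+(n-r)\sum_\mu\frac{f^\mu}{f^\lambda(r+c_\mu)}
=1+\frac{n-r}k\sum_\mu\frac{d_\mu(r)}{d_\lambda(r)}.
\]
By Pieri's rule, each $S^\mu(\complex^r)$ occurs in $S^\lambda(\complex^r)\otimes(\complex^r)^*$. So the last sum is at most $r$, and $\tr\widetilde\tau\leq1+g/k$, where $g=r(n-r)$.

The state $\tau=\widetilde\tau/\tr\widetilde\tau$ thus satisfies $\rho\leq(1+g/k)\tau$. Equivalently, $\tau=(k\rho+g\omega)/(k+g)$ for some state $\omega$, and the trace-norm bound follows.

It remains to show that $g$ is optimal. Identify $\A\otimes\B$ with the space of $n\times\dim\B$ matrices, and regard operators on $\A$ as such matrices by appending zero columns. The vector $\phi=\I_\A/\sqrt r$ satisfies $|\ip\phi\psi|\leq1$ for every unit vector $\psi$ of rank at most $r$. Hence $\ip\phi{\tau\phi}\leq1$ for every $\X_r$-arable $\tau$.

Under this identification, $T_k=\E P^{\otimes k}$ is a vector in $I(\X_r)_k^\perp$. Let $\rho$ be the one-copy marginal of its normalization. Fix a projection $P_0$ of rank $r$, and put
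\[
Y=\frac{\tr(PP_0)}r=1-\frac{\norm{P-P_0}_2^2}{2r}\in[0,1].
\]
Then $\norm{T_j}_2^2=r^j\,\E Y^j$ and $(\phi^*\otimes\I)T_k=\sqrt r\,T_{k-1}$. Therefore
\[
\ip\phi{\rho\phi}=\frac{\E Y^{k-1}}{\E Y^k}=1+\frac{\E[(1-Y)Y^{k-1}]}{\E Y^k}.
\]
The projections of rank $r$ form a compact manifold of real dimension $2g$. So $\Pr(1-Y\leq u)\sim\beta u^g$ as $u\to0$, for some $\beta>0$. Laplace's method gives
\[
\E Y^k\sim\beta\,g!\,k^{-g},\qquad\E[(1-Y)Y^{k-1}]\sim\beta\,g\cdot g!\,k^{-g-1}.
\]
Thus $\ip\phi{\rho\phi}=1+g/k+o(1/k)$. For any $g'<g$ and all large $k$, no $\X_r$-arable state $\tau$ can satisfy $\rho\leq(1+g'/k)\tau$.
\end{proof}

\end{document}
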